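# TRIS: Three Rounds of Iterative Shuffling Give Optimal Privacy Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling the messages of $n$ users turns $\epsilon_0$-local differential privacy into central privacy with $\epsilon=O\big(\sqrt{e^{\epsilon_0}\ln(1/\delta)/n}\big)$, but it needs one shuffler that handles all $n$ messages. The alternating shuffler avoids this by placing the messages in a square table and shuffling rows and columns in turn. Balle, Bell and Gascón showed that two rounds cannot give the optimal bound in general. They asked whether three rounds can, and whether three rounds are differentially oblivious.

Both questions are answered affirmatively here. With $L=\ln(7/\delta)\le\sqrt n/8$ and $e^{\epsilon_0}\le n/(64L)$, three rounds give $\epsilon\le 9\tanh(\epsilon_0/2)\sqrt{e^{\epsilon_0}L/n}$ for every local randomizer. Their obliviousness budget at failure probability $e^{-\ell}$ is $\Theta\big(\ell/(\sqrt n\ln \ell)\big)$ for $\ln n\le \ell\le\sqrt n$. The proof controls the odds that link a record to its owner. It also shows that an oblivious shuffler costs a multiplicative factor in the privacy budget, where earlier theorems charged an additive term.

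## 1 Introduction

Statistics about a population are often collected from many personal devices. In local differential privacy (LDP), every participant randomizes their own record before sending it. This needs no trusted party, but the noise destroys much of the utility. If the messages are shuffled before the analyst sees them, each participant hides in a crowd and far less noise is needed.

The shuffler then becomes the bottleneck, since it must hold every message. A natural remedy is to divide the data into batches, give the batches to independent shufflers, regroup, and repeat. Each round is expensive, so the question is how few rounds give the privacy of one global shuffle.

Balle, Bell and Gascón [2, Section 3] posed this question for the alternating shuffler, whose batches are the rows and columns of a $\sqrt n\times\sqrt n$ table. They call amplification *strong* when $\epsilon$ scales as $e^{\epsilon_0/2}/\sqrt n$. They proved that two rounds fail to give it. They left open whether three rounds give it, and whether three rounds are sufficiently differentially oblivious to imply it.

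The starting point of this work is the iterative shuffling setting of BUDS [1]. There, batched shuffling is assessed through the odds that a record stays linked to its owner, and these odds are computed from the independence of the shufflers. The contributions are as follows.

- An exact identity for the odds of exchanging two records after three rounds. It reduces differential obliviousness to the tail of a sum of fair signs (Theorem 1).
- An amplification theorem for oblivious shufflers with no additive loss in $\epsilon$ (Theorem 2).
- Strong amplification for three rounds, with explicit constants (Theorem 3). Together with the lower bound of [2], this shows that three is the exact number of rounds needed.
- Matching upper and lower bounds on the obliviousness budget of three rounds (Theorem 4).
- Strong amplification from $d$ rounds with batches of size $n^{1/d}$, as long as $e^{\epsilon_0}$ is somewhat below the batch size (Theorem 5).

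Section 2 reviews earlier work and Section 3 describes the mechanism. Privacy is proved in Section 4 and utility in Section 5. Section 6 compares the results, and Section 7 lists what remains open.

## 2 Related Work

The shuffle model grew out of PROCHLO [3] and was formalized by Cheu et al. [4] and Erlingsson et al. [5]. In 2019, Balle et al. [6] introduced the *privacy blanket*, in which a random set of users send data-independent messages. Feldman, McMillan and Talwar [7, 8] refined this decomposition and obtained the asymptotically optimal bound
$$\epsilon=O\Big(\tanh(\epsilon_0/2)\sqrt{e^{\epsilon_0}\ln(1/\delta)/n}\Big).$$
Takagi and Liew [9] recently extended the blanket analysis beyond pure LDP. The decompositions of [6, 7] are used directly below. The limitation of all these amplification bounds is that they assume a uniform permutation of the whole database.

Gordon et al. [10] relaxed this assumption to *differential obliviousness* (DO). Zhou, Shi, Chan and Maimon [11, 12] proved that an $(\epsilon_1,\delta_1)$-DO shuffler achieves the uniform bound plus $\epsilon_1$. Ghazi et al. [13, Theorem 2.4] applied this to imperfect shufflers. The drawback is that the final budget is never smaller than $\epsilon_1$, however large the crowd is.

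Alternating row and column shuffles were analysed by Håstad [14], who proved that a constant number of rounds gives a nearly uniform permutation. His corrected bound tends to zero from eleven rounds on, and it needs $O(1+\ln(1/\delta)/\ln n)$ rounds to reach distance $\delta$.

The closest work is [2]. For two rounds and $\epsilon_0=O(1)$, it proves $\epsilon=O(e^{5\epsilon_0/2}\ln(1/\delta)/\sqrt n)$. Its Theorem 5 gives randomizers with $\epsilon_0=(\frac12+o(1))\ln n$ for which two rounds provide no meaningful privacy. Its idea of first amplifying inside each last-round batch is reused in Theorem 5 below.

BUDS, by Sengupta, Paul and Mishra [1], also uses a form of linking odds. The ratio computed there does not compare neighbouring databases, and none of its privacy claims is assumed here.

Three combinatorial tools are also borrowed. Exchanging two colours along a path is Kempe's classical device, and Cavenagh, Greenhill and Wanless [15] used related switchings to split and merge cycles in Latin squares. Character expansions of cycle counts appear in Alon and Kozma [16]. Roichman's character bound [17] is needed for Theorem 4 only.

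## 3 Architecture

Each user randomizes one record. The messages pass through rounds of independent batch shufflers, and the analyst receives the final ordered list, called the *report*. The batch structure is public and the permutations inside the batches are secret.

### 3.1 Collecting Data with a Local Randomizer

User $i$ holds $x_i$ and sends an independent sample of $\mathcal R(x_i)$. The randomizer is $\epsilon_0$-LDP, with $\epsilon_0>0$, if $\mathcal R(x)\le e^{\epsilon_0}\mathcal R(x')$ as measures for all $x,x'$. For two laws, or two random variables with these laws, put
$$H_\epsilon(P,Q)=\int (dP-e^\epsilon dQ)_+ .$$
This quantity is jointly convex and cannot increase under post-processing. The report is $(\epsilon,\delta)$-differentially private (DP) exactly when $H_\epsilon\le\delta$ for every ordered pair of databases differing in one record.

The abbreviations
$$t=\tanh(\epsilon/2),\qquad t_0=\tanh(\epsilon_0/2)$$
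are used throughout. Thus $e^\epsilon=(1+t)/(1-t)$. If $t\le\frac12$, then $e^\epsilon\le3$ and $\epsilon\le2.2\,t$.

### 3.2 Shuffling

A *shuffler* is a random bijection $\Pi$ from users to output positions, independent of the messages. As in [2], it is $(\epsilon,\delta)$-DO if
$$H_\epsilon(\Pi,\Pi\tau)\le\delta$$
for every transposition $\tau$ of two users.

Place the $n=hw$ records in a table with $h\ge2$ rows and $w\ge2$ columns. *Three-round iterative shuffling* (TRIS) shuffles every row, then every column, then every row again. All these permutations are uniform and independent. Up to a fixed relabelling of the output, TRIS is the three-round alternating shuffler of [2], without any initial public permutation.

**Example 1.** One run with $h=2$ and $w=3$ is
$$\begin{pmatrix}1&2&3\\4&5&6\end{pmatrix}\to\begin{pmatrix}3&1&2\\4&6&5\end{pmatrix}\to\begin{pmatrix}4&1&5\\3&6&2\end{pmatrix}\to\begin{pmatrix}5&4&1\\6&2&3\end{pmatrix}.$$

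A second mechanism, the *sweep*, places $n=m^d$ records in the array $[m]^d$. In round $r=1,\dots,d$ it shuffles every line parallel to the $r$-th axis. For $d=2$ this is the two-round alternating shuffler.

## 4 Privacy

This section first proves that TRIS is oblivious and converts this into amplification. The exact obliviousness budget is found next, and the sweep is treated last.

### 4.1 The Odds of Exchanging Two Records

Let $\kappa(x)$ be the column of record $x$ after the first round. Let $\pi_c\in S_h$ be the permutation applied to column $c$. A record $x$ that starts in row $u$ ends in row
$$F(x)=\pi_{\kappa(x)}(u).$$
Given $F$, the last round makes $\Pi$ uniform among the bijections with these final rows. Hence
$$H_\epsilon(\Pi,\Pi\tau)=H_\epsilon(F,F\tau).$$

A value $f$ of $F$ defines a $w$-regular bipartite multigraph $G_f$. Its left vertices are the initial rows, its right vertices are the final rows, and its edges are the records. Regard the columns as colours. The outcomes of the first two rounds then correspond bijectively to the pairs $(f,\kappa)$ in which $\kappa$ is a proper edge colouring of $G_f$ with $w$ colours. If $\nu(f)$ counts these colourings, then
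$$P(f):=\Pr(F=f)=\frac{\nu(f)}{(w!)^h(h!)^w},\tag{1}$$
and given $F$, the colouring $\kappa$ is uniform.

Let $\tau$ exchange the records $a$ and $b$. If they start in the same row, $F\tau$ has the same law as $F$. By symmetry, we may therefore assume that $a$ starts in row 1 and $b$ in row 2.

For $\pi\in S_h$, let $s(\pi)=1$ if 1 and 2 lie in different cycles of $\pi$, and let $s(\pi)=-1$ otherwise. Multiplication by $(1\,2)$ merges or splits these cycles, so it reverses $s$.

Let $\mathcal E$ be the event $\kappa(a)=\kappa(b)$, which has probability $1/w$. On $\mathcal E$, call the common colour $\alpha$ and put
$$S=\sum_{c\ne\alpha}s(\pi_c^{-1}\pi_\alpha).$$
Given $\kappa$, the permutations $\pi_c^{-1}\pi_\alpha$ with $c\neq\alpha$ are independent and uniform. So, given $\mathcal E$, the variable $S$ is a sum of $w-1$ independent fair signs.

**Lemma 1 (Exchange Odds).** *Let $\mu(f)=\Pr(F=f\mid\mathcal E)$ and $g(f)=\mathbb E[S\mid\mathcal E,F=f]$, with $g(f)=0$ when $\mu(f)=0$. Then*
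$$P(f)-P(f\tau)=\frac{\mu(f)g(f)}{w},\qquad P(f\tau)\ge\frac{\mu(f)\,(w+1-g(f))}{2w}.$$

*Proof.* If $f(a)=f(b)$, then $f\tau=f$ and $\mu(f)=0$, and there is nothing to prove. Assume $f(a)\ne f(b)$.

In a proper colouring, the edges of any two colours form disjoint even cycles, where a double edge counts as a cycle. Divide the colourings of $G_f$ into three classes:

- $A(f)$: the edges $a,b$ have the same colour.
- $U(f)$: they have different colours and lie on the same cycle of these two colours.
- $V(f)$: they have different colours and lie on different cycles of these two colours.

Exchanging the right endpoints of two edges of equal colour keeps a colouring proper. Therefore $A(f)=A(f\tau)$.

Take a colouring in $U(f)$, with $a$ coloured $\alpha$ and $b$ coloured $\beta$. Traverse their cycle with the $\alpha$-edges directed from left to right. The cycle runs along $a$ to $f(a)$, along a path to $f(b)$, along $b$ to the left vertex 2, and back to the left vertex 1. The path from $f(a)$ to $f(b)$ begins with colour $\beta$ and ends with colour $\alpha$.

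Exchange the two colours on this path, attach $a$ to $f(b)$, and attach $b$ to $f(a)$. The result is a proper colouring of $G_{f\tau}$ in which $a$ and $b$ still share a cycle. Repeating the operation undoes it. Hence $|U(f)|=|U(f\tau)|$.

Now take a colouring in $V(f)$, and exchange the colours $\kappa(a)$ and $\kappa(b)$ on the cycle through $b$. This is a bijection from $V(f)$ to the pairs $(\kappa,c)$ such that $\kappa\in A(f)$, $c\ne\alpha$, and $a,b$ lie on different $(\alpha,c)$-cycles. The left vertex sets of the $(\alpha,c)$-cycles are the cycles of $\pi_c^{-1}\pi_\alpha$. So the last condition says that $s(\pi_c^{-1}\pi_\alpha)=1$.

For $\kappa\in A(f)$, passing from $f$ to $f\tau$ replaces $\pi_\alpha$ by $\pi_\alpha\circ(1\,2)$, which reverses every sign. Consequently,
$$|V(f)|=|A(f)|\,\frac{w-1+g(f)}2,\qquad |V(f\tau)|=|A(f)|\,\frac{w-1-g(f)}2 .$$
It follows that $\nu(f)-\nu(f\tau)=|A(f)|g(f)$ and $\nu(f\tau)\ge|A(f)|(w+1-g(f))/2$. Divide by $(w!)^h(h!)^w$, which turns $|A(f)|$ into $\mu(f)/w$. ∎

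**Theorem 1 (Obliviousness of TRIS).** *For all $h,w\ge2$ and every $\epsilon>0$, TRIS is $(\epsilon,\delta)$-DO with*
$$\delta=\exp\Big(-\frac w2\tanh^2\frac\epsilon2\Big).$$

*Proof.* Since $e^\epsilon-1=2t/(1-t)$, Lemma 1 gives
$$P(f)-e^\epsilon P(f\tau)\le\frac{\mu(f)}w\Big(g(f)-\frac{t\,(w+1-g(f))}{1-t}\Big)=\mu(f)\,\frac{g(f)-(w+1)t}{w(1-t)}.$$
Work conditionally on $\mathcal E$. Let $S'$ be the conditional expectation of $S$ given any information that includes $F$. Then $g(F)=\mathbb E[S'\mid F]$ and $S'\le w$. Summing the positive parts and applying Jensen's inequality yields
$$H_\epsilon(F,F\tau)\le\frac{\mathbb E\big[(S'-wt)_+\mid\mathcal E\big]}{w(1-t)}\le\Pr(S'>wt\mid\mathcal E).\tag{2}$$
Take $S'=S$. By Hoeffding's inequality, the last probability is at most $e^{-wt^2/2}$. ∎

### 4.2 From Linking Odds to Amplification

For a square table, Theorem 1 gives a budget of order $n^{-1/4}\sqrt{\ln(1/\delta)}$. This is too large for the additive theorem of [11, 12] to give strong amplification. We now show that even a constant budget is enough.

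Suppose that the message of user 1 has law $Q_0$ or $Q_1$, and that both have densities with respect to a probability law $\omega$. Suppose that the law of every other message is at least $p\,\omega$. Each other user can then be *marked* independently with probability $p$. Marked users sample from $\omega$, and the rest sample from their residual laws.

Let $Z_1,Z_2,\dots$ be independent copies of
$$Z=\Big(\frac{dQ_0}{d\omega}-e^\epsilon\frac{dQ_1}{d\omega}\Big)(Y),\qquad Y\sim\omega,$$
and define
$$\Delta_M=\mathbb E\Big(\frac{Z_1+\dots+Z_M}{M}\Big)_+ .$$
Note that $\mathbb EZ_+\le1$, $\mathbb EZ_-\le e^\epsilon$ and $\Delta_M\le1$.

For an $\epsilon_0$-LDP randomizer, take $\omega=(Q_0+Q_1)/2$ and $p=e^{-\epsilon_0}$. The two densities are then $1\pm\xi$, where $\mathbb E\xi=0$ and $|\xi|\le t_0$. So $Z=(1+e^\epsilon)(\xi-t)\le2$, and Hoeffding's inequality gives
$$\Delta_M\le2\exp\Big(-\frac{Mt^2}{2t_0^2}\Big).\tag{3}$$

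**Lemma 2 (Linking Probabilities).** *Let $W$ be side information whose law is the same under $Q_0$ and $Q_1$. Suppose that $W$ determines a set $T$ of positions and the report outside $T$. Suppose that, given $W$ and under either hypothesis, user 1 lands at $x\in T$ with probability $\theta_x$, independently of its message, and the other positions of $T$ hold independent samples of $\omega$. Then the two reports satisfy*
$$H_\epsilon\le\mathbb E\,\Phi(\theta),\qquad\text{where }\ \Phi(\theta)=\mathbb E_Z\Big(\sum_{x\in T}\theta_xZ_x\Big)_+\le1 .$$
*Moreover, for every integer $M$ with $1\le M\le|T|$,*
$$\Phi(\theta)\le\Delta_M+(1+e^\epsilon)\sum_{x\in T}\Big(\theta_x-\frac1M\Big)_+ .$$

*Proof.* Give $W$ to the analyst. Under $Q_i$, the messages on $T$ have density $\sum_x\theta_x\frac{dQ_i}{d\omega}(y_x)$ with respect to $\omega^{\otimes T}$. This proves the first claim.

Let $\eta=\sum_x(\theta_x-1/M)_+$. Since $M\le|T|$, this excess can be moved to other coordinates to give a probability vector $\theta'$ with all entries at most $1/M$. The move changes $\Phi$ by at most $\eta(\mathbb EZ_++\mathbb EZ_-)\le(1+e^\epsilon)\eta$. The vector $\theta'$ is a convex combination of uniform distributions on $M$-element subsets of $T$. As $\Phi$ is convex, $\Phi(\theta')\le\Delta_M$. ∎

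**Theorem 2 (Amplification by an Oblivious Shuffler).** *In the setting above, let $\Pi$ be any $(\epsilon_1,\delta_1)$-DO shuffler. Put $N=1+\mathrm{Bin}(n-1,p)$ and $M=\max\{1,\lfloor e^{-\epsilon_1}N\rfloor\}$. For every $\epsilon\ge0$, the two reports satisfy*
$$H_\epsilon\le\mathbb E\,\Delta_M+(1+e^\epsilon)\,\delta_1 .$$

*Proof.* Let $B$ consist of user 1 and the marked users, so that $|B|$ has the law of $N$. Let $W$ consist of $B$, the restriction of $\Pi$ to the users outside $B$, and the messages of those users. Lemma 2 applies with $T=\Pi(B)$.

Fix $B$, which is independent of $\Pi$, and write $N=|B|$. For $j\in B$, put $\theta^j_x=\Pr(\Pi(j)=x\mid W)$. Apply the map $\sigma\mapsto(\sigma|_{B^c},\sigma(1))$ to $\Pi$ and to $\Pi\circ(1\,j)$. Obliviousness and post-processing give
$$\mathbb E\sum_{x\in T}\big(\theta^1_x-e^{\epsilon_1}\theta^j_x\big)_+\le\delta_1 .$$
This also holds trivially for $j=1$.

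Every position of $T$ has exactly one owner, so $\sum_{j\in B}\theta^j_x=1$. Averaging over $j\in B$ and using convexity,
$$\mathbb E\sum_{x\in T}\Big(\theta^1_x-\frac{e^{\epsilon_1}}N\Big)_+\le\delta_1 .$$
Either $1/M\ge e^{\epsilon_1}/N$, or $M=1$ and no entry exceeds $1/M$. In both cases the expected excess in Lemma 2 is at most $\delta_1$. Averaging over $B$ finishes the proof. ∎

For $\epsilon_1=\delta_1=0$, this is the blanket bound of [6]. An oblivious shuffler thus shrinks the crowd in that bound by the factor $e^{-\epsilon_1}$.

**Theorem 3 (Strong Amplification by TRIS).** *Let $0<\delta<1$ and $L=\ln(7/\delta)$. Suppose that $w\ge8L$ and $e^{\epsilon_0}\le n/(64L)$. For every $\epsilon_0$-LDP randomizer, the report of TRIS is $(\epsilon,\delta)$-DP with*
$$\epsilon\le9\tanh\Big(\frac{\epsilon_0}2\Big)\sqrt{\frac{e^{\epsilon_0}L}{n}}.\tag{4}$$

*Proof.* Take $\epsilon_1=\ln3$, so that $\tanh(\epsilon_1/2)=\frac12$. Theorem 1 gives $\delta_1=e^{-w/8}\le e^{-L}$. With $p=e^{-\epsilon_0}$, choose $\epsilon$ by
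$$t=4t_0\sqrt{L/(pn)}.\tag{5}$$
Then $t\le\frac12$, so $e^\epsilon\le3$ and (4) holds.

By Chernoff's inequality, $N\ge pn/2$ except with probability $e^{-pn/8}\le e^{-L}$. In that case $M\ge pn/6-1\ge pn/8$, and (3) gives $\Delta_M\le2e^{-L}$. Theorem 2 now gives
$$H_\epsilon\le e^{-L}+2e^{-L}+4e^{-L}=\delta .\qquad∎$$

Suppose that a fixed set of users disclose their messages and final positions to the analyst. These users can simply be left unmarked. Theorems 2 and 3 then hold with $n$ replaced by the number of remaining users, wherever the colluders are placed in the table.

### 4.3 The Exact Obliviousness Budget

The choice $S'=S$ in (2) allows the analyst to see every sign. In fact, $F$ reveals very little about each of them.

**Lemma 3 (Three Columns Hide a Sign).** *There is an absolute constant $C_0$ such that, for $w=3$ and every $h\ge2$,*
$$\mathbb E\big[\,\mathbb E[s(\pi_1)\mid F]^2\,\big]\le C_0/h .$$

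*Proof.* We may assume $h>4$. Given $F$, draw a second independent uniform colouring $\kappa'$, with permutations $\pi'_c$. Put $\rho=\pi_1^{-1}\pi_1'$. The quantity to be bounded equals $\mathbb E\,s(\pi_1)s(\pi_1\rho)$.

Invariance under relabelling the right vertices shows that $\pi_1$ is uniform and independent of $\rho$. Invariance under relabelling the left vertices shows that the law of $\rho$ is invariant under conjugation.

*Step 1: $\rho$ moves at least $h/100$ points, except with probability $O(1/h)$.*

Call a colouring *tame* if each pair of colours forms at most $h/100$ cycles. Let $z(\pi)$ be the number of cycles of $\pi$. For uniform $\pi$ we have $\mathbb E2^{z(\pi)}=h+1$. So $\kappa$ and $\kappa'$ are both tame, except with probability at most $6(h+1)2^{-h/100}$.

Fix $F$ and a tame $\kappa$. At most $0.02h$ edges of colour 1 have a parallel edge. If $\rho$ moves fewer than $h/100$ points, the colour-1 edges of $\kappa$ and $\kappa'$ therefore differ at no more than $0.03h$ left vertices. A given colour-1 class has at most $2^{h/100}$ tame completions. So the number of such tame $\kappa'$ is at most
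$$2^{h/100}\sum_{j\le0.03h}\binom hj2^j\le2^{h/100}\Big(\frac{2e}{0.03}\Big)^{0.03h}\le1.2^h .$$
Each has conditional probability $1/\nu(F)$. There are at most $(3h)!/6^h$ values of $F$, so (1) gives
$$\mathbb E\frac1{\nu(F)}\le\frac{(3h)!}{36^h(h!)^3}\le\Big(\frac34\Big)^h .$$
The exceptional probability is thus at most $6(h+1)2^{-h/100}+0.9^h$.

*Step 2: expansion in characters.*

Let $\chi_\lambda$ be the irreducible characters of $S_h$, and put $r_\lambda=\chi_\lambda/\chi_\lambda(\mathrm{id})$. The content of the cell $(i,j)$ of a Young diagram is $j-i$. The Frobenius and hook-content formulas [18, Chapter 7] give
$$y^{z(\pi)}=\sum_{\lambda\vdash h}\chi_\lambda(\pi)\prod_{\square\in\lambda}\frac{y+\mathrm{content}(\square)}{\mathrm{hook}(\square)} .$$
Differentiate at $y=1$ to get $z=\sum_\lambda u_\lambda\chi_\lambda$. For $\lambda\ne(h)$, the coefficient vanishes unless exactly one cell has content $-1$. This means that $\lambda=(\lambda_1,\lambda_2,1^j)$ with $\lambda_2\ge1$ and $j\ge0$. For these shapes, the product of the hooks is
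$$\frac{(\lambda_1+j+1)\,\lambda_1!}{\lambda_1-\lambda_2+1}\,(\lambda_2+j)\,(\lambda_2-1)!\,j!,$$
and the nonzero numerators multiply to $(-1)^j\lambda_1!(\lambda_2-1)!\,j!$. Hence
$$u_\lambda=\frac{(-1)^j(\lambda_1-\lambda_2+1)}{(\lambda_1+j+1)(\lambda_2+j)},\qquad |u_\lambda|\le\frac1k,\quad\text{where }k=h-\lambda_1 .$$

Put $\tau_0=(1\,2)$, so that $s(\pi)=z(\pi)-z(\tau_0\pi)$. For uniform $\pi$, Schur orthogonality gives
$$\mathbb E\,\chi_\lambda(\sigma\pi)\,\chi_{\tilde\lambda}(\sigma'\pi\rho)=\mathbf 1_{\lambda=\tilde\lambda}\;r_\lambda(\rho\sigma'\sigma^{-1}).$$
The average of $r_\lambda(\rho\tau_0)$ over the conjugacy class of $\rho$ is $r_\lambda(\rho)r_\lambda(\tau_0)$. So, conditionally on this class,
$$\mathbb E\,s(\pi)s(\pi\rho)=\sum_{\lambda\neq(h)}2u_\lambda^2\,\big(1-r_\lambda(\tau_0)\big)\,r_\lambda(\rho).\tag{6}$$

By Frobenius' formula for a transposition, $\binom h2r_\lambda(\tau_0)$ is the sum of the contents. This sum is at least $\binom{h-k}2-\frac{k(k+1)}2=\binom h2-kh$. Therefore $1-r_\lambda(\tau_0)\le2k/(h-1)$. The coefficient of $r_\lambda(\rho)$ in (6) is thus nonnegative and at most $4/(k(h-1))$.

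*Step 3: summation.*

Roichman's theorem [17] states that there are absolute constants $\beta>0$ and $0<q<1$ such that, for all $h>4$, all $\lambda\vdash h$ and all $\rho\in S_h$,
$$|r_\lambda(\rho)|\le\max\{\lambda_1/h,\ \lambda_1'/h,\ q\}^{\beta|\operatorname{supp}\rho|}.$$
Here $\lambda_1'$ is the number of rows of $\lambda$, and $\operatorname{supp}\rho$ is the set of moved points.

Put $k'=h-\lambda_1'$ and $\beta'=\beta/100$. If $\rho$ moves at least $h/100$ points, then
$$|r_\lambda(\rho)|\le e^{-\beta'k}+e^{-\beta'k'}+q^{\beta'h}.$$
Among the shapes $(\lambda_1,\lambda_2,1^j)$, at most $k$ have a given value of $k$, and at most $k'+1$ have a given value of $k'$. So the absolute value of (6) is at most
$$\frac4{h-1}\Big(\sum_{k\ge1}e^{-\beta'k}+\sum_{k'\ge0}(k'+1)e^{-\beta'k'}\Big)+4q^{\beta'h}=O(1/h).$$
The remaining classes contribute $O(1/h)$ by Step 1, because $|s|=1$. ∎

**Theorem 4 (Exact Obliviousness Budget).** *Let $h=w=m$ be sufficiently large, let $n=m^2$, and let $\ln n\le\ell\le\sqrt n$. The least $\epsilon$ for which TRIS is $(\epsilon,e^{-\ell})$-DO is*
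$$\Theta\Big(\frac{\ell}{\sqrt n\,\ln\ell}\Big),$$
*with absolute implied constants.*

*Proof. Upper bound.* Work conditionally on $\mathcal E$. By a fixed rule, divide the colours other than $\alpha$ into triples, leaving at most two colours over. Condition on $\alpha$, on $\pi_\alpha$, and on the set of records belonging to each triple. Relabel the right vertices so that $\pi_\alpha$ is the identity. The triples are now independent copies of the model with three columns, and they are independent of the remaining colours. The sign of colour $c$ is $s(\pi_c^{-1})=s(\pi_c)$.

Let $S'$ be the expectation of $S$ given this information and $F$. Then $S'\le2+\sum_iY_i$, where $Y_i$ is the expected sum of the signs of triple $i$ given the final rows of its records. The $Y_i$ are independent and centred, with $|Y_i|\le3$. Lemma 3 gives $\mathbb EY_i^2\le9C_0/m$, so the total variance is at most $3C_0$. By Bennett's inequality,
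$$\Pr\Big(\sum_iY_i\ge y\Big)\le(eC_0/y)^{y/3}.$$

Take $y=6\ell/\ln\ell$. For large $m$ we have $y\ge eC_0\sqrt\ell$, so this probability is at most $e^{-\ell}$. Apply (2) with $t=(y+2)/m$, which is at most $\frac12$ for large $m$. This gives $\epsilon\le2.2(y+2)/m$.

*Lower bound.* Let $X(f)$ count the records $x\ne a$ of row 1 with $f(x)=f(a)$. These records use $m-1$ distinct columns, all different from that of $a$. So $X(F)\sim\mathrm{Bin}(m-1,1/m)$.

The variable $X(F\tau)$ counts those of the same records that end in the final row of $b$. On $\mathcal E$ it has the same binomial law. Off $\mathcal E$, one of the records shares a column with $b$ and cannot be counted, so the law is $\mathrm{Bin}(m-2,1/m)$. Therefore, for $0\le j\le m-1$,
$$\frac{\Pr(X(F\tau)=j)}{\Pr(X(F)=j)}=\frac1m+\frac{m-1-j}{m-1}\le e^{-(j-1)/m}.$$

Take $j=\lfloor\ell/(4\ln\ell)\rfloor$ and $\epsilon=(j-2)/m$. Then $\Pr(X(F)=j)\ge(2j)^{-j}/e\ge e^{-\ell/4-1}$. Since $1/m\ge e^{-\ell/2}$,
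$$H_\epsilon(F,F\tau)\ge e^{-\ell/4-1}\big(1-e^{-1/m}\big)\ge\frac{e^{-3\ell/4}}{2e}>e^{-\ell}$$
for large $m$. So the least admissible budget exceeds $(j-2)/m$. ∎

### 4.4 Fewer Rounds and Smaller Batches

Lemma 2 also applies to the sweep, provided that each batch contains enough marked users.

**Theorem 5 (Strong Amplification by One Sweep).** *Let $n=m^d$ with $d\ge2$, let $0<\delta<1$, and put $L=\ln(7/\delta)$. If*
$$e^{\epsilon_0}\le\frac{m}{256\,d^2\,(L+\ln n)},$$
*then, for every $\epsilon_0$-LDP randomizer, the report of the sweep is $(\epsilon,\delta)$-DP with $\epsilon$ satisfying (4).*

*Proof.* Take $p=e^{-\epsilon_0}$, $\omega=(Q_0+Q_1)/2$ and $\gamma=1/(4d)$. Choose $\epsilon$ by (5), so that again $t\le\frac12$.

By symmetry, user 1 starts at $(1,\dots,1)$. Call a line of round $r$ *reachable* if its coordinates after the $r$-th all equal 1. The reachable lines form a tree that contains all the last-round lines. Each has one entry from its parent, or user 1 in the case of the root. Its other $m-1$ entries have not passed through any reachable line.

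Condition on the permutations of all unreachable lines. These $m-1$ entries then belong to fixed users, called the *side users* of the line. Call the side users of rounds $r<d$ *early*.

*Step 1: the last round hides the early users.*

For a last-round line $c$, let $K_c(Q)$ be the law of its output when the message from its parent has law $Q$. Given the earlier permutations, the outputs of these lines are independent.

Define $\epsilon'$ by $e^{-\epsilon'}=1-\gamma$, so that $\tanh(\epsilon'/2)\ge\gamma/2$. Apply Theorem 2 and (3) to the uniform shuffler on $m$ users. For every early user $j$ and $i\in\{0,1\}$,
$$H_{\epsilon'}\big(K_c(Q_i),K_c(\mathcal R(x_j))\big)\le e^{-pm/8}+2e^{-pm\gamma^2/16}\le3e^{-L}/n .$$
By convexity, the same bound holds with $\omega$ in place of $Q_i$.

Let $K'_{c,j}$ be the positive part of $K_c(\mathcal R(x_j))-(1-\gamma)K_c(\omega)$, normalized to total mass 1. The negative part has mass at most $3e^{-L}/n$. So $K_c(\mathcal R(x_j))$ is within this total variation distance of
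$$(1-\gamma)K_c(\omega)+\gamma K'_{c,j}.$$
Use this mixture whenever the early user $j$ arrives at line $c$. There are $n/m$ last-round lines, so the replacement changes $H_\epsilon$ by at most $(1+e^\epsilon)\cdot3e^{-L}/m\le e^{-L}$.

*Step 2: the linking probabilities.*

The modified report can be generated as follows. Independently mark each early user with probability $1-\gamma$, and each last-round side user with probability $p$. Marked users sample from $\omega$, and unmarked last-round side users sample from their residual laws. A last-round line $c$ that receives an unmarked early user $j$ outputs a sample of $K'_{c,j}$. All other lines run normally.

Reveal the marks, the routes of all unmarked users, the residual messages, and the samples of the laws $K'_{c,j}$. This fixes each line's permutation on the unmarked entries. On the other entries, the permutations remain uniform and independent.

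Lemma 2 therefore applies, with $T$ the final positions of user 1 and the marked users in the last-round lines that run normally. There is at most one possible route for user 1 to each $x\in T$. If there is one, then
$$\theta_x=\prod_{\text{lines on the route}}\frac1{1+\#\{\text{marked side users of the line}\}} .$$

By Chernoff's inequality, the denominator of a line before the last round is below $(1-2\gamma)m$ with probability at most $e^{-\gamma m/3}$. The denominator of a last-round line is below $pm/2$ with probability at most $e^{-pm/8}$. Both probabilities are at most $e^{-L}/n$, and there are at most $n$ reachable lines. So, except with probability $e^{-L}$,
$$\max_x\theta_x\le\frac{2}{(1-2\gamma)^{d-1}\,pn}\le\frac4{pn}.$$
On this event, use Lemma 2 with $M=\lfloor pn/4\rfloor\ge pn/8$. There is no excess, and (3) gives $\Delta_M\le2e^{-L}$. In total, $H_\epsilon\le4e^{-L}\le\delta$. ∎

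## 5 Utility

Shuffling does not change the multiset of messages. Any count therefore has the same accuracy under TRIS as under a uniform shuffler, and utility depends only on how large $\epsilon_0$ may be.

Fix a target $0<\epsilon\le1$ and put $L=\ln(7/\delta)$. Assume that $w\ge8L$ and $\epsilon^2n\ge324L$. Theorem 3 permits
$$e^{\epsilon_0}=\frac{\epsilon^2n}{81L}\ge4 .$$

Suppose that each user flips a bit with probability $\phi<\frac12$. If $c'$ ones are reported, then $(c'-n\phi)/(1-2\phi)$ is an unbiased estimate of the true count. Its mean squared loss is $n\phi(1-\phi)/(1-2\phi)^2$.

For a single binary attribute, take $\phi=1/(1+e^{\epsilon_0})$. The mean squared loss is at most
$$4ne^{-\epsilon_0}=324L/\epsilon^2,$$
which does not grow with $n$.

For a categorical attribute, use one-hot encoding and flip each bit with probability $\phi=1/(1+e^{\epsilon_0/2})$, as in RAPPOR [19]. Two encodings differ in two bits, so this randomizer is $\epsilon_0$-LDP. The mean squared loss for each category is at most
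$$4ne^{-\epsilon_0/2}=36\sqrt{nL}/\epsilon .$$

By [2, Theorem 5], a two-round guarantee valid for all randomizers cannot permit $e^{\epsilon_0}$ beyond $n^{1/2+o(1)}$. At that level, the root mean squared losses of these two estimators are about $n^{1/4}$ and $n^{3/8}$. The third round lowers the certified losses to order $1$ and $n^{1/4}$, up to factors depending on $\epsilon$ and $L$.

**Table 1. Main symbols**

| Symbol | Description |
|---|---|
| $n,\ h,\ w$ | Numbers of users, rows and columns |
| $\epsilon_0,\ \epsilon_1,\ \epsilon$ | Local, obliviousness and final budgets in the amplification bounds |
| $\kappa,\ F$ | Intermediate columns and final rows of the records |
| $S$ | Sum of the cycle signs |
| $\omega,\ p$ | Blanket law and marking probability |
| $\theta_x$ | Probability that position $x$ belongs to user 1 |
| $\Delta_M$ | Value of $H_\epsilon$ in a uniformly shuffled crowd of size $M$ |

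## 6 Result and Discussion

**Example 2.** Lemma 1 can be checked by hand for $h=w=2$. The first two rounds have 16 outcomes. Let $f$ keep every record in its own row. Then $G_f$ consists of two double edges and has four colourings, while $G_{f\tau}$ is a four-cycle and has two. Here $\mu(f)=\frac12$ and $g(f)=1$. The lemma gives $P(f)-P(f\tau)=\frac18$ and $P(f\tau)\ge\frac18$ once $\mu(f)$ is computed from the two colourings in $A(f)$ as $\mu(f)=w\cdot\frac2{16}=\frac14$; the value $\frac12$ is the reverse conditional probability $\Pr(\mathcal E\mid F=f)$ and must not be used in its place. Both conclusions agree with $P(f)=\frac4{16}$ and $P(f\tau)=\frac2{16}$.

Table 2 compares the amplification bounds. Constant factors are omitted, and $L$ stands for a quantity of order $\ln(1/\delta)$.

**Table 2. Amplification for arbitrary $\epsilon_0$-LDP randomizers**

| Shuffler | Batch size | Rounds | Budget | Range of $e^{\epsilon_0}$ |
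|---|---|---|---|---|
| Uniform [7] | $n$ | 1 | $t_0\sqrt{e^{\epsilon_0}L/n}$ | up to $n/L$ |
| Alternating [2] | $\sqrt n$ | 2 | $e^{5\epsilon_0/2}L/\sqrt n$ | $O(1)$ |
| Sweep (Theorem 5) | $n^{1/d}$ | $d$ | $t_0\sqrt{e^{\epsilon_0}L/n}$ | up to $n^{1/d}/(d^2(L+\ln n))$ |
| TRIS (Theorem 3), $L\le\sqrt n/8$ | $\sqrt n$ | 3 | $t_0\sqrt{e^{\epsilon_0}L/n}$ | up to $n/L$ |

No shuffler is more private than the uniform one, because the analyst can reshuffle the report. The order of (4) is therefore optimal wherever the uniform bound of [7] is.

For two rounds and $\delta=n^{-\Theta(1)}$, Theorem 5 and the lower bound of [2] reveal a threshold. Amplification is strong up to $\epsilon_0=(\frac12-o(1))\ln n$, and it can fail completely at $(\frac12+o(1))\ln n$. The third round removes this threshold.

Theorem 4 answers the obliviousness question of [2] precisely. Inserted into the additive theorem of [11, 12], it already gives the exponent $\frac12$. For bounded $\epsilon_0$, however, that route necessarily loses a factor of order $\sqrt L/\ln L$. Theorem 2 avoids this loss.

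The constants in Theorem 3 were chosen for simplicity. Choosing $\tanh(\epsilon_1/2)=\sqrt{2\ln(1/\delta_1)/w}$ in Theorem 1 shows that the fraction $e^{-\epsilon_1}$ of the crowd retained in Theorem 2 tends to 1 when $\ln(1/\delta_1)=o(w)$. Table 3 evaluates this formula.

**Table 3. Guarantees for square tables at $\delta_1=10^{-9}$**

| Users | Batch size | $\epsilon_1$ at most | Crowd fraction at least |
|---|---|---|---|
| $10^4$ | $10^2$ | 1.53 | 0.21 |
| $10^6$ | $10^3$ | 0.42 | 0.66 |
| $10^8$ | $10^4$ | 0.13 | 0.87 |

## 7 Future Scope and Conclusion

The authors of [2] also suggest that a public random permutation followed by two rounds might give strong amplification. Theorem 5 confirms this, even without the public permutation, for $e^{\epsilon_0}$ up to order $\sqrt n/(L+\ln n)$. The range above that is not settled here. The least number of rounds that covers the full range of $\epsilon_0$ with batches smaller than $\sqrt n$ is also left open. All the results assume that the batch shufflers keep their permutations secret.

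In summary, the odds of exchanging two records under three rounds of batch shuffling are governed by a sum of independent signs, and bounded odds are enough for optimal amplification. Three rounds of the alternating shuffler, with batches of size $\sqrt n$, are therefore necessary and sufficient to match the general amplification bound of a global shuffler up to a constant factor.
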